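\documentclass[12pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ty}[1]{\mathsf{#1}}

\title{\Large\bf How much can measurement error inflate a rank correlation?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uncorrelated measurement errors can only shrink Pearson's correlation. Rank correlations do not share this property, and in a recent analysis of Hot Jupiter data the correction for measurement error lowered Spearman's coefficient. We ask how far the observed value $\rho_Z$ of this coefficient can exceed the latent value $\rho$ when the latent distribution is unrestricted and the errors have independent or sign-symmetric coordinates.

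We prove that
\[
1-\rho\le \frac{7-\sqrt3}{2}\,(1-\rho_Z)\qquad\text{and}\qquad |\rho_Z-\rho|\le\frac{37}{36},
\]
and that both constants are optimal for every such error distribution with continuous marginals. For Kendall's $\tau$ the factor in the first inequality is $2$. We characterize all linear inequalities between $\rho$ and $\rho_Z$, and we find the largest possible $\rho_Z$ exactly for $\rho\le-7/18$ and to within $1/40$ for all $\rho$. An observed value above $11/18$ forces $\rho>0$, whereas $0.595$ does not. The bounds yield finite-sample tests for relevant dependence that need no knowledge of the error distribution. The proofs reduce the question to an extremal problem for triples of cells in a contingency table.
\end{abstract}

\section{Introduction}

Consider the additive noise model
\begin{equation}\label{model}
Z_i=(X_i,Y_i)+(\epsilon_{i1},\epsilon_{i2}),\qquad i=1,\dots,n,
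\end{equation}
in which only the $Z_i$ are recorded. If the errors are uncorrelated with each other and with the signal, the observed Pearson correlation is the latent one multiplied by a factor in $[0,1]$. This is Spearman's attenuation law \cite{Spe}. It allows one to read an uncorrected correlation as a conservative statement about the latent variables.

\medskip
\textbf{Our question comes from a correction that went the other way.}
Bastian and Bissantz \cite{BB} estimate rank correlations in model \eqref{model} by deconvolution, and they test hypotheses of the form
\begin{equation}\label{hyp}
H_0(\Delta):|\rho|\le\Delta\qquad\text{vs}\qquad H_1(\Delta):|\rho|>\Delta .
\end{equation}
For the Hot Jupiter data of \cite{Fig} they obtain a corrected Spearman correlation of $0.164$, against an uncorrected value of $0.21$. Taken at face value, this says that errors with uncorrelated coordinates have increased the dependence. How large can such an increase be? Equivalently, how large must an observed rank correlation be before it rules out $H_0(\Delta)$, whatever the errors and the latent distribution?

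\medskip
\textbf{Our contributions:}
Write $\tau,\rho$ for Kendall's and Spearman's coefficients of $(X,Y)$, and $\tau_Z,\rho_Z$ for those of $Z$. For Kendall's coefficient the answer is elementary: noise can at most halve the distance to perfect concordance, so that $1-\tau\le2(1-\tau_Z)$. The same holds for Spearman's coefficient when only one variable is noisy. When both are noisy the errors can cooperate, and the optimal factor becomes
\[
\mu=\frac{7-\sqrt3}{2}=2.6339\ldots
\]
At the other end of the scale no Lipschitz bound holds. If $\rho$ is close to $-1$, the largest possible observed value is exactly $3\{(1+\rho)/12\}^{2/3}$. In particular noise can move Spearman's coefficient by more than $1$, from $-17/18$ to almost $1/12$, and this is the largest possible change.

We determine the closed convex hull of the attainable pairs $(\rho,\rho_Z)$. Its supporting lines are given in closed form, except for slopes between $1/\mu$ and $1/2$, where we obtain a variational formula. We do not find the exact upper boundary for $-7/18<\rho<1$. There our explicit bound is off by at most $1/40$.

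\underline{On the technical side} we first show that the worst errors act like ties. The problem then becomes one of comparing the midrank correlation of a contingency table with the smallest value obtainable by breaking its ties. Both quantities are cubic forms in the cell masses. For slopes up to $1/2$ a convexity argument removes all discordant pairs of cells. For larger slopes that argument fails, and we bound the cubic form by another function to which it does apply.

\medskip
\textbf{Further related literature:}
The closest work is that of Kitagawa, Nybom and Stuhler \cite{KNS}. They give sufficient conditions under which measurement error biases $\tau$ and $\rho$ toward zero, and a bias correction for small error variance. The method of \cite{BB} requires a known error density and a smooth latent density. We are not aware of earlier bounds that hold without such conditions.

For one given contingency table, the extreme copulas compatible with it were found by Carley \cite{Car}; see also \cite{GN}. Moss and Gr{\o}nneberg \cite{MG} compute the range of the latent correlation for a given table, and Rockel \cite{Roc} gives the effect on $\rho$ of the dependence inside the cells of a uniform grid. Here we have to optimize over all tables. Exact regions for two different coefficients of one copula are derived in \cite{SPT,AR}. Our region concerns one coefficient before and after noise is added.

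Two tools are borrowed. The passage from monotone scores to interval partitions is the ironing argument of \cite{Mye,KMS}. Shifting mass between two points until one of them disappears is the method of Motzkin and Straus \cite{MS}, in the form used for hypergraphs by Frankl and R\"odl \cite{FR}.

\medskip
\textbf{Outline.}
Section \ref{results} states the bounds and the resulting tests. Section \ref{examples} describes the extremal configurations, Section \ref{jupiter} returns to the Hot Jupiter data, and Section \ref{proofs} contains the proofs.

\section{Results}\label{results}

For independent copies $(X_i,Y_i)$ of a pair with continuous marginals, recall that
\[
\tau=\E[\sgn(X_1-X_2)\sgn(Y_1-Y_2)],\qquad \rho=3\,\E[\sgn(X_1-X_2)\sgn(Y_1-Y_3)].
\]
The errors in \eqref{model} are independent copies of a vector $(\epsilon_1,\epsilon_2)$ with law $\psi$.

\begin{assumption}\
\begin{itemize}
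\item[(A1)] The latent pairs are iid, have continuous marginals, and are independent of the errors.
\item[(A2)] Either (a) $\epsilon_1$ and $\epsilon_2$ are independent, or (b) each of $(-\epsilon_1,\epsilon_2)$ and $(\epsilon_1,-\epsilon_2)$ has law $\psi$.
\item[(A3)] The marginals of $\psi$ are continuous.
\end{itemize}
\end{assumption}

Assumption (A2) expresses that the errors carry no association of their own. Case (b) contains all centered elliptical laws with a diagonal scatter matrix, including the bivariate Laplace errors of \cite{BB}. It also contains conditionally independent Gaussian errors with random variances. Assumption (A3) is used only to show that our bounds are sharp.

We begin with the two simple cases.

\begin{theorem}\label{tK}
Under (A1) and (A2),
\[
-\frac{1-\tau}{2}\le\tau_Z\le\frac{1+\tau}{2}.
\]
If $\psi$ also satisfies (A3), neither bound can be improved for this $\psi$ at any value of $\tau$. If $\epsilon_2=0$, the same inequalities hold for $\rho$ and $\rho_Z$.
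\end{theorem}

For Spearman's coefficient with two noisy variables, define the continuous increasing function
\begin{equation}\label{B}
B(x)=\begin{cases}
3\Big(\dfrac{1+x}{12}\Big)^{2/3}, & -1\le x\le-\frac59,\\[3mm]
\min\Big\{\dfrac{11}{18}+\dfrac x2,\ 1-\dfrac{1-x}{\mu}\Big\}, & -\frac59\le x\le1 .
\end{cases}
\end{equation}
For a fixed error law, let $M_\psi(x)$ be the supremum of $\rho_Z$ over all latent laws with continuous marginals and $\rho=x$.

\begin{theorem}\label{tS}
Under (A1) and (A2) we have $-B(-\rho)\le\rho_Z\le B(\rho)$, and
\begin{equation}\label{main}
1-\rho\le\mu\,(1-\rho_Z),\qquad |\rho_Z-\rho|\le\frac{37}{36}.
\end{equation}
If $\psi$ also satisfies (A3), then
\begin{itemize}
\item[(i)] $M_\psi(x)=B(x)$ for $-1\le x\le-7/18$;
\item[(ii)] $M_\psi(x)\ge B(x)-1/40$ for all $x\in[-1,1]$;
\item[(iii)] $(1-x)/(1-M_\psi(x))\to\mu$ as $x\uparrow1$;
\item[(iv)] every number in $(0,M_\psi(x))$ is the value of $\rho_Z$ for some latent law with $\rho=x$.
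\end{itemize}
In particular, both constants in \eqref{main} are optimal for every such $\psi$.
\end{theorem}

Theorem \ref{tS} is derived from a description of all linear inequalities, which needs some notation. A \emph{table} is a probability vector $p=(p_c)$ on the cells $c=(i,j)$ of a finite grid. Two cells $(i,j)$ and $(i',j')$ are \emph{concordant}, \emph{tied} or \emph{discordant} according as $(i-i')(j-j')$ is positive, zero or negative. A \emph{line} is a row or a column. Draw three cells $(I_k,J_k)$ independently from $p$ and put
\begin{align*}
r(p)&=3\,\E[\sgn(I_1-I_2)\sgn(J_1-J_3)],\\
\ell(p)&=2\,\P(\text{at least two of the three pairs are concordant})-1,\\
H(p)&=\P(\text{the three cells lie in one line}),\\
K(p)&=\P(\text{one pair is concordant and the other two are tied}).
\end{align*}
We shall see that $r(p)$ is Spearman's coefficient after ties are broken at random, and that $\ell(p)$ is its smallest value over all ways of breaking ties. A table is a \emph{staircase} if its support contains no discordant pair. For staircases, Lemma \ref{ltriple} gives
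\begin{equation}\label{HK}
1-r=H+\tfrac12K,\qquad 1-\ell=2(H+K).
\end{equation}

\begin{theorem}\label{tL}
Under (A1) and (A2) we have $\rho_Z\le\lambda\rho+\Lambda(\lambda)$ for all $\lambda\ge0$, where
\[
\Lambda(\lambda)=\begin{cases}
1-\lambda, & 0\le\lambda\le1/\mu,\\[1mm]
1-\lambda+\displaystyle\sup_{\text{staircases}}\big\{(2\lambda-\tfrac12)K-(1-2\lambda)H\big\}, & 1/\mu<\lambda<1/2,\\[3mm]
\lambda+\dfrac1{36\lambda^2}, & \lambda\ge1/2 .
\end{cases}
\]
If $\psi$ also satisfies (A3), then $\Lambda(\lambda)$ is the supremum of $\rho_Z-\lambda\rho$ over all latent laws.
\end{theorem}

For $\lambda<0$ the trivial bound $1-\lambda$ is optimal. Lower bounds on $\rho_Z$ follow by replacing $(Y,\epsilon_2)$ with $(-Y,-\epsilon_2)$. Hence Theorem \ref{tL} determines the closed convex hull of the attainable pairs $(\rho,\rho_Z)$, and this hull is the same for all error laws satisfying (A2) and (A3).

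\subsection{A test for relevant dependence}

Let $\hat\tau_n$ be Kendall's coefficient of $Z_1,\dots,Z_n$. Let $\hat\rho_n$ be the average, over all triples of observations, of the score that is $+1$ if at least two of the three pairs are concordant and $-1$ otherwise. These are the unbiased $U$-statistics for $\tau_Z$ and $\rho_Z$ \cite{H48}. For $n\ge3$ put $t_{n,d}=\{2\log(2/\alpha)/\lfloor n/d\rfloor\}^{1/2}$.

\begin{corollary}\label{cor}
Assume (A1) and (A2), and let $0\le\Delta<1$. The rule
\[
\text{reject }|\rho|\le\Delta\quad\text{if}\quad|\hat\rho_n|>B(\Delta)+t_{n,3}
\]
has level $\alpha$ for every $n\ge3$, and its power tends to one if $|\rho_Z|>B(\Delta)$. The same holds for the rule that rejects $|\tau|\le\Delta$ if $|\hat\tau_n|>(1+\Delta)/2+t_{n,2}$, with power tending to one if $|\tau_Z|>(1+\Delta)/2$.

Under (A3), replacing $(1+\Delta)/2$ by any smaller constant, or $B(\Delta)$ by any constant below $B(\Delta)-1/40$, gives a test whose size tends to one.
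\end{corollary}

\textbf{Remark: confidence intervals.}
By the same argument, the interval
\[
\{x\in[-1,1]:\ -B(-x)-t_{n,3}\le\hat\rho_n\le B(x)+t_{n,3}\}
\]
covers $\rho$ with probability at least $1-\alpha$. It involves no bandwidth and no error density. Its length does not tend to zero, which by Theorem \ref{tS} is unavoidable for a procedure that uses only the limit of $\hat\rho_n$.

\section{Extremal examples}\label{examples}

A table is turned into a latent distribution by placing a small cluster at each cell. The clusters are far apart compared with the noise, and every line is tilted by an amount that is small compared with the noise. The tilt makes all tied pairs discordant, and the noise erases it. Thus $\rho=\ell(p)$ while $\rho_Z$ is close to $r(p)$; see Lemma \ref{lreal}.

Our examples are \emph{zigzags}. A zigzag consists of $k+1$ segments that run alternately to the right and upward. Consecutive segments share a corner cell. The segments have masses $R_0,\dots,R_k$ and the corners have masses $q_1,\dots,q_k$. Any remaining mass of a segment sits in one further cell, placed between its corners or at its free end. The total mass is $\sum R_i-\sum q_i=1$, and
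\begin{equation}\label{zig}
H=\sum_{i=0}^kR_i^3-\sum_{i=1}^kq_i^3,\qquad K=6\sum_{i=1}^kq_i(R_{i-1}-q_i)(R_i-q_i).
\end{equation}
The following values come from \eqref{HK} and \eqref{zig}.

\begin{enumerate}
\item[(E1)] \emph{Three cells.} Take $k=1$ and cell masses $(a,1-2a,a)$. Then $\ell=12a^3-1$ and $r=3a^2$. For $0\le a\le1/3$ this traces the first branch of $B$. The choice $a=1/6$ gives $r-\ell=37/36$.

\item[(E2)] \emph{Four cells.} Take $k=2$ and cell masses $(e,\frac13,\frac13,\frac13-e)$ with $0\le e\le1/6$. Then $K=2/9$, so $r=11/18+\ell/2$. As $e$ increases, $H$ moves from $5/9$ to $17/36$ and $\ell$ moves from $-5/9$ to $-7/18$.

\item[(E3)] \emph{Five cells.} Take $k=2$ and cell masses $(a,q,m,q,a)$, so that $K=12aq(q+m)$. For $(a,q,m)=(0.23,0.21,0.12)$ we get $H=0.30931$ and $K=0.191268$. Hence
\[
\ell=-0.001156,\qquad r=0.595056 .
\]
So the smallest threshold for $\rho_Z$ above which $\rho$ must be positive lies between $0.595$ and $B(0)=11/18$.

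\item[(E4)] \emph{Long zigzags.} Take $q_i=q$ and $R_i=(1+\sqrt3)q$ for all $i$. Then $K=18kq^3$ and $H=\{k(9+6\sqrt3)+10+6\sqrt3\}q^3$. As $k\to\infty$,
\begin{equation}\label{kappa}
\frac KH\to\kappa:=\frac{6}{3+2\sqrt3}=4\sqrt3-6,\qquad
\frac{1-\ell}{1-r}\to\frac{4(1+\kappa)}{2+\kappa}=\mu .
\end{equation}
\end{enumerate}

\section{Consequences for the Hot Jupiter data}\label{jupiter}

The Laplace error law used in \cite{BB} satisfies (A2) and (A3). Let us ignore sampling error and treat the uncorrected coefficient $0.21$ as the value of $\rho_Z$. Theorem \ref{tS} gives
\[
\rho\ge12\cdot0.07^{3/2}-1=-0.7777\ldots
\]
By parts (i), (ii) and (iv), every latent value in $[-0.777,1]$ is compatible with $\rho_Z=0.21$ under this very error law.

A downward correction such as the one reported in \cite{BB} is therefore possible at the population level. Moreover, the observed coefficient and the error law together do not determine even the sign of the latent correlation. For a correlation of this size, any conclusion has to use more of the observed distribution, as deconvolution does, or rest on assumptions about the latent one.

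\section{Proofs}\label{proofs}

We first derive the results of Section \ref{results} from Lemmas \ref{lrep} to \ref{lsteep}, which are proved afterwards.

\begin{proof}[Proof of Theorem \ref{tL}]
By Lemma \ref{liron}, for $\lambda\ge0$,
\[
\rho_Z-\lambda\rho\le\sup_p\{r(p)-\lambda\ell(p)\},
\]
where $p$ ranges over all tables. Under (A3), Lemma \ref{lreal} shows that the right side is the supremum of the left side. It remains to identify it with $\Lambda(\lambda)$.

For $\lambda\ge1/2$ use Lemma \ref{lsteep}. Equality there is attained by (E1) with $a=1/(6\lambda)$.

For $\lambda<1/2$, Lemma \ref{lstair} restricts the supremum to staircases, and \eqref{HK} gives the second line in the definition of $\Lambda$. By Lemma \ref{lKH}, \eqref{HK} and the identity for $\mu$ in \eqref{kappa}, every staircase satisfies $1-\ell\le\mu(1-r)$. Hence $r-\lambda\ell\le1-\lambda$ when $\lambda\le1/\mu$. Diagonal tables with many equal cells have $K=0$ and $H\to0$, so they approach this value.
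\end{proof}

\begin{proof}[Proof of Theorem \ref{tS}]
Apply Theorem \ref{tL} with $\lambda=1/\mu$, $\lambda=1/2$ and $\lambda=1$. This gives the two linear bounds in \eqref{B}, the first inequality in \eqref{main}, and $\rho_Z-\rho\le37/36$. If $\rho=12a^3-1$ with $0<a\le1/3$, the choice $\lambda=1/(6a)$ gives $\rho_Z\le3a^2$. If $\rho=-1$, let $\lambda\to\infty$. The lower bounds follow by reflecting the second coordinate.

Now assume (A3). Lemma \ref{lreal} gives $M_\psi(\ell(p))\ge r(p)$ for every table. So (i) follows from (E1) and (E2).

Next we show that every staircase $p$ satisfies
\begin{equation}\label{dust}
1-M_\psi(x)\le(1-x)\,\frac{1-r(p)}{1-\ell(p)}\qquad\text{for }\ell(p)\le x<1 .
\end{equation}
Multiply $p$ by $s\in[0,1]$ and append $N$ cells of mass $(1-s)/N$ along a diagonal above and to the right of its support. By \eqref{HK}, the new staircase $p'$ has
\[
1-\ell(p')=s^3(1-\ell(p))+\frac{2(1-s)^3}{N^2},\qquad
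1-r(p')=s^3(1-r(p))+\frac{(1-s)^3}{N^2}.
\]
For large $N$ we can choose $s$ with $\ell(p')=x$. Then $s^3\le(1-x)/(1-\ell(p))$, and \eqref{dust} follows as $N\to\infty$. Together with (E4) and \eqref{main}, this proves (iii).

For (ii), let $x_1=-0.001156$. If $x_1\le x<1$, then \eqref{dust} and (E3) give $M_\psi(x)\ge1-0.4045(1-x)$, while $B(x)\le1-0.3796(1-x)$. The difference is less than $1/40$. For $x=1$ take $X=Y$ and let their scale tend to infinity, which gives $M_\psi(1)=1$.

For $-7/18\le x\le x_1$, move $(a,q,m)$ in (E3) linearly from $(\frac16,\frac13,0)$ to $(0.23,0.21,0.12)$. Along this path $\ell$ takes every value in $[-7/18,x_1]$. The function $K=12aq(q+m)$ is log-concave along the path, so it is at least $0.191$, as it is at both endpoints. Since $r=(1+\ell+K)/2$ and $B(x)\le(1+x+2/9)/2$, the difference is less than $0.016$. With (i), this proves (ii).

For (iv), replace $(X,Y)$ by $(LX,LY)$ with $L>0$. This leaves $\rho$ unchanged. By dominated convergence $\rho_Z$ is continuous in $L$, and by Lemma \ref{lrep} it tends to $0$ as $L\to0$.
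\end{proof}

\begin{proof}[Proof of Theorem \ref{tK}]
The integrand for $\tau_Z$ in \eqref{rep} lies in $[0,1]$ on concordant latent pairs and in $[-1,0]$ on discordant ones. These events have probabilities $(1+\tau)/2$ and $(1-\tau)/2$, which gives the bounds.

For sharpness, apply Lemma \ref{lreal} to a diagonal table. Then $\tau=1-2\sum p_c^2$ and $\tau_Z\to1-\sum p_c^2$, and $\sum p_c^2$ can be any number in $(0,1]$. For $\tau=1$ take $X=Y$ at a large scale. Reflection gives the lower bound.

Finally let $\epsilon_2=0$, and use the notation of Lemma \ref{lrep} conditionally on $\mathcal G$. Then $h(Y)=V$. Taking $w=g$ in \eqref{maj} gives $\E[(2g(X)-U)^2]\le\E[U^2]=1/3$. By the Cauchy--Schwarz inequality, $3\,\E[(2g(X)-U)V]\le1$. Averaging over $\mathcal G$ yields $2\rho_Z-\rho\le1$, and reflection completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Hoeffding's inequality \cite{H63} states that a $U$-statistic of degree $d$ with kernel in $[-1,1]$ deviates from its mean by more than $t$ with probability at most $2\exp(-\lfloor n/d\rfloor t^2/2)$. Under the null hypotheses, Theorems \ref{tK} and \ref{tS} give $|\tau_Z|\le(1+\Delta)/2$ and $|\rho_Z|\le B(\Delta)$, respectively. This proves the statements on level and power. The last assertion follows from the sharpness parts of these theorems at $\tau=\Delta$ and $\rho=\Delta$.
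\end{proof}

\subsection{From errors to tables and back}

Let $U=2F_X(X)-1$ and $V=2F_Y(Y)-1$, where $F_X,F_Y$ are the latent marginal distribution functions. Both are uniform on $[-1,1]$, and $\rho=3\,\E[UV]$. A prime denotes an independent copy.

\begin{lemma}\label{lrep}
Under (A1) and (A2) there are a $\sigma$-field $\mathcal G$, independent of the latent sample, and $\mathcal G$-measurable random functions $\varphi,\chi_2,\chi_3$ that are odd, nondecreasing and bounded by $1$, such that
\begin{equation}\label{rep}
\tau_Z=\E[\varphi(X_1-X_2)\chi_2(Y_1-Y_2)],\qquad
\rho_Z=3\,\E[\varphi(X_1-X_2)\chi_3(Y_1-Y_3)].
\end{equation}
They tend to $\pm1$ at $\pm\infty$, and under (A3) they are almost surely continuous at $0$.

Fix a realization of these functions and put $g(x)=\E[\varphi(x-X')]$ and $h(y)=\E[\chi_3(y-Y')]$. Then for every bounded nondecreasing $w$,
\begin{equation}\label{maj}
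\E[g(X)w(X)]\le\E[Uw(X)],\qquad \E[h(Y)w(Y)]\le\E[Vw(Y)].
\end{equation}
\end{lemma}

\begin{proof}
In case (a) of (A2) let $\mathcal G$ be trivial. In case (b) let it be generated by the absolute values of all errors; given $\mathcal G$, the signs of the nonzero errors are then independent and uniform. In both cases $\xi=\epsilon_{11}-\epsilon_{21}$ and $\zeta_k=\epsilon_{12}-\epsilon_{k2}$ are conditionally independent and conditionally symmetric, for $k=2,3$. Put
\[
\varphi(x)=\E[\sgn(x+\xi)\mid\mathcal G],\qquad \chi_k(y)=\E[\sgn(y+\zeta_k)\mid\mathcal G].
\]
Conditioning on $\mathcal G$ and the latent sample gives \eqref{rep}. Under (A3), $\xi$ and $\zeta_k$ are almost surely nonzero, which gives continuity at $0$.

Since $\varphi$ is odd and bounded by $1$,
\[
\E[g(X)w(X)]=\tfrac12\E[\varphi(X-X')\{w(X)-w(X')\}]\le\tfrac12\E|w(X)-w(X')| .
\]
The right side equals $\E[\sgn(X-X')w(X)]=\E[Uw(X)]$. The same argument applies to $h$.
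\end{proof}

The \emph{type} of a triple of cells records how many of its three pairs are concordant ($\ty C$), tied ($\ty T$) and discordant ($\ty D$). We write $\ty{CC*}$ for at least two concordant pairs and $\ty{DD*}$ for at least two discordant pairs.

\begin{lemma}\label{ltriple}
For a pair with continuous marginals, $\rho=2\pi_2-1$, where $\pi_2$ is the probability that at least two of the three pairs formed by three independent draws are concordant. For a table, $r(p)$ is the expectation of the following function of the type:
\[
\begin{array}{c|cccccc}
\text{type}&\ty{CC*}&\ty{CTT}&\ty{CTD}&\ty{TTT}&\ty{TTD}&\ty{DD*}\\\hline
\text{value}&1&\frac12&0&0&-\frac12&-1
\end{array}
\]
In particular, \eqref{HK} holds for staircases.
\end{lemma}

\begin{proof}
Symmetrize the kernel $3\sgn(x_1-x_2)\sgn(y_1-y_3)$ over its three arguments. The result is $+1$ on the rank patterns $123$, $132$, $213$ and $-1$ on the other three. This is the first claim.

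Now add independent uniform $[0,1]$ variables to $I$ and $J$. The resulting pair has Spearman coefficient $r(p)$, and each tied pair becomes concordant with probability $1/2$. In types $\ty{CTT}$ and $\ty{TTD}$ the two ties lie in different coordinates, so they are resolved independently. A triple has type $\ty{TTT}$ exactly when it lies in one line, and then its rank pattern is uniform. The listed values follow.

In a staircase only $\ty{CC*}$, $\ty{CTT}$ and $\ty{TTT}$ occur, with probabilities $1-H-K$, $K$ and $H$.
\end{proof}

\begin{lemma}\label{liron}
Assume (A1) and (A2). For every $\delta>0$ there is a table $p$ with $\ell(p)\le\rho$ and $r(p)\ge\rho_Z-\delta$.
\end{lemma}

\begin{proof}
By \eqref{rep}, $\rho_Z$ is the average over $\mathcal G$ of $3\,\E[g(X)h(Y)]$. Fix a realization for which this quantity is at least $\rho_Z$.

Cut each axis into $m$ intervals of probability $1/m$, and let $I,J$ be the indices of the intervals containing $X,Y$. Let $g_i$ and $u_i$ be the means of $g(X)$ and $U$ given $I=i$. Define $h_j$ and $v_j$ likewise. Since $g$ and $h$ are monotone and bounded by $1$,
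\[
|\E[g(X)h(Y)]-\E[g_Ih_J]|\le4/m .
\]

For $w\in\mathbb R^m$ let $\bar w$ be its Euclidean projection onto the cone of nondecreasing vectors. We use two standard properties of this isotonic regression \cite[Chapter 1]{RWD}. First, $w-\bar w$ has a nonpositive inner product with every nondecreasing vector. Second, $\bar w$ is obtained by averaging $w$ over the level sets of $\bar w$, which are blocks of consecutive indices. Let $\tilde u$ be the vector $u$ averaged over the same blocks. By these properties and \eqref{maj},
\[
\sum_ig_iw_i\le\sum_ig_i\bar w_i\le\sum_iu_i\bar w_i=\sum_i\tilde u_iw_i .
\]
Apply this with $w_i=\E[h_J\mid I=i]$, and then in the other coordinate with $w_j=\E[\tilde u_I\mid J=j]$. We obtain $\E[g_Ih_J]\le\E[\tilde u_I\tilde v_J]$.

Merge the intervals within each block, and let $p$ be the law of the merged indices $(\tilde I,\tilde J)$. Then $\tilde u_I=\E[U\mid\tilde I]=\E[\sgn(\tilde I-\tilde I')\mid\tilde I]$, and similarly for $\tilde v_J$. Hence $r(p)=3\,\E[\tilde u_I\tilde v_J]\ge\rho_Z-12/m$.

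Latent points in concordant cells are concordant. So Lemma \ref{ltriple} gives $\ell(p)\le\rho$.
\end{proof}

\begin{lemma}\label{lreal}
Let $\psi$ satisfy (A2) and (A3). Let $(I,J)$ have law $p$, let $\eta$ be an independent uniform variable on $[0,1]$, and put
\[
X=LI-\frac JL+\frac{\eta}{L^2},\qquad Y=LJ-\frac IL-\frac{\eta}{L^2}.
\]
For large $L$, two latent points are concordant exactly when their cells are concordant, and $\rho=\ell(p)$. As $L\to\infty$,
\[
\rho_Z\to r(p),\qquad \tau_Z\to\E[\sgn(I_1-I_2)\sgn(J_1-J_2)].
\]
\end{lemma}

\begin{proof}
The marginals are continuous. For large $L$, points in different columns are ordered in $X$ according to $I$, and points in different rows are ordered in $Y$ according to $J$. Within a column $X$ decreases with $J$, and within a row $Y$ decreases with $I$. Within a cell $X$ increases and $Y$ decreases with $\eta$. Thus all tied pairs become discordant, and Lemma \ref{ltriple} gives $\rho=\ell(p)$.

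As $L\to\infty$, the difference $X_1-X_2$ tends to $0$ if $I_1=I_2$ and to $\pm\infty$ otherwise. By Lemma \ref{lrep}, $\varphi(X_1-X_2)\to\sgn(I_1-I_2)$ almost surely. The same holds in the second coordinate, and dominated convergence in \eqref{rep} concludes the proof.
\end{proof}

\subsection{Slopes up to one half}

For a cell $c$, let $W_c,E_c$ be the masses strictly to its left and right in its row. Let $S_c,N_c$ be the masses strictly below and above it in its column. We call these four sets of cells the \emph{arms} of $c$. A triple of type $\ty{CTT}$ or $\ty{TTD}$ consists of a cell, one cell from a horizontal arm and one from a vertical arm. Therefore
\begin{equation}\label{arms}
\P(\ty{CTT})=6\sum_cp_c(W_cN_c+E_cS_c),\qquad
\P(\ty{TTD})=6\sum_cp_c(W_cS_c+E_cN_c).
\end{equation}

\begin{lemma}\label{lstair}
Let $0\le\lambda\le1/2$. On every finite grid, the maximum of $r-\lambda\ell$ is attained at a staircase.
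\end{lemma}

\begin{proof}
Take a maximizer with the smallest support, and suppose that it contains discordant cells $c,c'$. Both $r$ and $\ell$ are cubic forms in $p$ with symmetric kernels. The kernel of $r$ is given in Lemma \ref{ltriple}. The kernel of $\ell$ is $+1$ on $\ty{CC*}$ and $-1$ elsewhere.

When mass is moved between $c$ and $c'$, the second derivative of a cubic form with kernel $k$ equals $6\sum_yp_y\,d(y)$, where $p$ is the current table and
\[
d(y)=k(c,c,y)+k(c',c',y)-2k(c,c',y).
\]
The value $d(y)$ depends only on the relations of $y$ to $c$ and $c'$:
\[
\begin{array}{c|cccccc}
&\ty{CC}&\ty{CT}&\ty{CD}&\ty{TT}&\ty{TD}&\ty{DD}\\\hline
r&0&1&2&1&1&0\\
\ell&0&2&2&0&0&0
\end{array}
\]
For $\lambda\le1/2$ the function $r-\lambda\ell$ is therefore convex along this segment. Its maximum is attained at an endpoint, where $c$ or $c'$ is empty. This contradicts the minimality of the support.
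\end{proof}

\begin{lemma}\label{lKH}
Every staircase satisfies $K\le\kappa H$, with $\kappa$ as in \eqref{kappa}.
\end{lemma}

\begin{proof}
Call a cell of the support a \emph{corner} if it is alone neither in its row nor in its column. In a staircase $W_cS_c=E_cN_c=0$. So a corner has exactly two nonempty arms, either $W_c,N_c$ or $E_c,S_c$. Denote their masses by $x_c,y_c$. By \eqref{arms}, $K=6\sum_{\text{corners}}p_cx_cy_c$. A corner is an end cell of both of its lines, so a line contains at most two corners.

We have $H=\sum_{\text{lines}}R^3-\sum_cp_c^3$, where $R$ is the mass of the line. Each support cell that is not a corner is alone in some line, and the two corresponding terms cancel. Such a line contains no corner. Hence
\[
H\ge\sum_{\text{corners}}\tfrac12\big\{(p_c+x_c)^3+(p_c+y_c)^3-2p_c^3\big\}.
\]
For $q,x\ge0$,
\[
(q+x)^3-q^3=(3+2\sqrt3)\,qx^2+x(x-\sqrt3\,q)^2 .
\]
It follows that
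\[
H\ge(3+2\sqrt3)\sum_{\text{corners}}p_c\,\frac{x_c^2+y_c^2}{2}\ge\frac{3+2\sqrt3}{6}\,K.\qedhere
\]
\end{proof}

\subsection{Slopes from one half}

\begin{lemma}\label{lsteep}
For every table and every $\lambda\ge1/2$ we have $r\le\lambda(1+\ell)+1/(36\lambda^2)$.
\end{lemma}

\begin{proof}
Put $\theta=2\lambda-1\ge0$ and $\sigma=(1+\theta)^{-2}$. By Lemma \ref{ltriple},
\[
F:=2r-2\lambda(1+\ell)=\P(\ty{CTT})-\P(\ty{TTD})-2\,\P(\ty{DD*})-2\theta\,\P(\ty{CC*}).
\]
We must show that $F/6\le\sigma/27$.

Write $z<z'$ if both coordinates of $z$ are strictly smaller than those of $z'$. For such a pair, let $t(z,z')$ be the total mass of the other two vertices of the rectangle spanned by $z$ and $z'$. Define
\[
f(t)=\max\{\sigma t,\ t-\theta(1-t)\},\qquad G(p)=\sum_{z<z'}p_zp_{z'}\,f(t(z,z')).
\]
The function $f$ is convex and nondecreasing, and $f(0)=0$. Steps 1 and 2 show that $F/6\le G$. Step 3 shows that $G\le\sigma/27$.

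\medskip
\emph{Step 1: writing the bound as a sum over concordant pairs.}
For $z<z'$ let $m(z,z')$ be the mass of the cells $y$ that are concordant with at least one of $z,z'$ and do not satisfy $z<y<z'$. In a triple of type $\ty{CC*}$, exactly two of the three pairs are concordant and have the third cell in this position. In any other triple no pair does. Hence
\[
\P(\ty{CC*})=3\sum_{z<z'}p_zp_{z'}\,m(z,z').
\]
Let $C_c$ and $D_c$ be the masses concordant and discordant with $c$. Triples with a repeated cell give $\P(\ty{DD*})\ge3\sum_cp_c^2D_c$. With \eqref{arms} we obtain
\begin{equation}\label{F1}
\frac F6\le\sum_c\big\{p_c(W_c-E_c)(N_c-S_c)-p_c^2D_c\big\}-\theta\sum_{z<z'}p_zp_{z'}\,m(z,z').
\end{equation}

Call $c$ \emph{active} if $p_c(W_c-E_c)(N_c-S_c)>0$. The other cells contribute at most zero to the first sum. The \emph{inner arms} of an active cell are its heavier horizontal arm and its heavier vertical arm. They are either $W_c,N_c$ or $E_c,S_c$. Let $x_c,y_c$ be their masses, let $x_c',y_c'$ be the masses of the opposite arms, and put
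\[
o_c=x_c'+y_c',\qquad \omega_c=C_c+x_c+y_c,\qquad s_c=p_c/\omega_c .
\]
Then $p_c+\omega_c+o_c+D_c=1$ and $x_cy_c\le\omega_c^2/4$. Moreover,
\[
\Big(1-\frac{x_c'}{x_c}\Big)\Big(1-\frac{y_c'}{y_c}\Big)
\le1-\max\Big\{\frac{x_c'}{x_c},\frac{y_c'}{y_c}\Big\}
\le1-\frac{o_c}{x_c+y_c}\le1-\frac{o_c}{\omega_c}.
\]
So the term of $c$ in \eqref{F1} is at most $x_cy_c\gamma_c$, where
\[
\gamma_c=p_c-s_co_c-4s_c^2D_c .
\]
Say that an active cell $c$ \emph{serves} the pair $z<z'$ if one of $z,z'$ lies in each of its inner arms. Then $x_cy_c$ is the sum of $p_zp_{z'}$ over the pairs served by $c$. Therefore
\begin{equation}\label{F2}
\frac F6\le\sum_{z<z'}p_zp_{z'}\Big\{\sum_{c\text{ serves }(z,z')}\gamma_c-\theta\,m(z,z')\Big\}.
\end{equation}

\medskip
\emph{Step 2: the braces in \eqref{F2} are at most $f(t(z,z'))$.}
This is clear if no cell serves the pair. Otherwise it is served by one or both of the other two vertices of its rectangle, and these vertices are discordant with each other. Let $c$ be a serving cell of largest mass. Let $q'$ be the mass of the other serving cell, with $q'=0$ if there is none. Write $q=p_c$, and drop the index $c$ from $\omega,o,D,s$. Then $q'\le q$, $q'\le D$ and $t:=q+q'\le t(z,z')$.

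We claim that $m(z,z')\ge\omega$. Let $z=(i,j)$ and $z'=(i',j')$, and by symmetry let $c=(i',j)$. Every cell in the left arm of $c$, and every cell $y<c$, satisfies $y<z'$. Every cell in the upper arm of $c$, and every cell $y>c$, satisfies $y>z$. None of these cells satisfies $z<y<z'$, because such cells are discordant with $c$. This proves the claim.

The other serving cell, if any, has $\gamma\le q'$. So the braces are at most
\[
Q=t-\theta\omega-s\,o-4s^2D .
\]
There are three cases.
\begin{itemize}
\item If $4s^2\ge\theta$ and $s\ge\theta$, then
\[
Q\le t-\theta(\omega+o+D)=t-\theta(1-q)\le t-\theta(1-t).
\]
\item If $4s^2<\theta$, then $t\le2s\omega\le\sqrt\theta\,\omega$, so $Q\le(1-\sqrt\theta)\,t\le\sigma t$. The last inequality is trivial for $\theta\ge1$. For $\theta<1$ it follows from
\[
(1-\sqrt\theta)(1+\theta)^2\le(1-\sqrt\theta)(1+\sqrt\theta)(1+\theta)=1-\theta^2 .
\]
\item If $4s^2\ge\theta$ and $s<\theta$, then $q<\theta\omega$, so $Q\le q'-\theta D\le(1-\theta)q'$. This is at most $\sigma t$, because $q'\le t/2$ and $(1-\theta)(1+\theta)^2\le2$.
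\end{itemize}
In all cases $Q\le f(t)\le f(t(z,z'))$. Hence $F/6\le G$.

\medskip
\emph{Step 3: maximizing $G$.}
On the given grid take a maximizer of $G$ with the smallest support. We may assume $G>0$. We claim that any two distinct support cells $c,c'$ lie in a common triple of support cells of type $\ty{CTT}$.

Suppose not, and move mass between $c$ and $c'$. Consider a term $p_zp_{z'}f(p_a+p_b)$ of $G$, where $a,b$ are the other two vertices of the rectangle. It vanishes along the whole segment unless $z$, $z'$ and at least one of $a,b$ belong to the support. In that case $\{z,z',a,b\}$ can contain both $c$ and $c'$ only if $\{c,c'\}=\{a,b\}$, and then the term is constant. If it contains at most one of them, the term is convex because $f$ is convex. So $G$ is convex along the segment, and an endpoint is a maximizer with smaller support. This proves the claim.

A triple of type $\ty{CTT}$ has no discordant pair, so the support is totally ordered in the coordinatewise order. Since $G>0$, its smallest and largest cells are concordant. By the claim, another vertex $c$ of their rectangle belongs to the support. The support lies in this rectangle and has no cell discordant with $c$. So it lies on the two sides through $c$.

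Let $x,y$ be the masses of these two arms of $c$, and put $a=(1-p_c)/2$, so that $x+y=2a$. Every concordant pair in the support has one cell in each arm, and $t(z,z')=p_c$ for it. Consequently
\[
G=xy\,f(p_c)\le\max\big\{\sigma a^2(1-2a),\ a^2(1-2(1+\theta)a)\big\}\le\frac{\sigma}{27}.
\]
Here the two expressions are maximal at $a=1/3$ and $a=1/(3(1+\theta))$, respectively. This completes the proof.
\end{proof}

\end{document}
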